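# Facially Continuous Semialgebraic Cones: Weyl Groups and the Rank of Basic Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on basic solutions of a cone-LP depend on the dimensions of conjugate faces of the cone. We study these dimensions for semialgebraic cones that are *facially continuous*: the cone and its polar are facially exposed, and a limit of conjugate pairs of faces is a conjugate pair of the same dimensions. No symmetry is assumed. We prove that every such cone has a rank function and a Weyl group with weighted reflections. The dimensions of a face and of its conjugate are sums of ranks and weights, and the group also determines the mod 2 homology of the families of faces. If, in addition, neither the cone nor its polar has a two-dimensional face, the group is of type A, B, F₄ or G₂, and the triangular-number rank bounds of semidefinite programming hold.

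## 1 Introduction

Let $K\subseteq\mathbb R^k$ be a closed, pointed, full-dimensional convex cone, and let $A$ have $m$ independent rows. We are concerned with the cone-LP

$$\min\{cx : x\in K,\ Ax=b\}.\tag{P}$$

Let $F$ be the smallest face of $K$ containing a feasible $x$, and $F^\triangle$ its conjugate. In developing a simplex-type method for (P), Pataki [13] showed that

$$\dim F\le m\ \text{ if $x$ is basic},\qquad \dim F^\triangle\le k-m\ \text{ if $x$ is nondegenerate}.\tag{1.1}$$

What these inequalities say depends on which pairs $(\dim F,\dim F^\triangle)$ occur.

- For the orthant in $\mathbb R^n$ the pairs are $(r,n-r)$, and (1.1) counts nonzeros.
- For the semidefinite cone $\mathcal S^n_+$ they are $(t(r),t(n-r))$, where $t(r)=r(r+1)/2$. Then (1.1) bounds the rank (see also [1]).

Pataki drew attention to two features of the second list. It skips dimensions, and the two entries of a pair need not add up to $k$. He also sought to isolate the geometry that the two cones share. This suggests three questions.

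1. Which geometric properties give a cone a rank?
2. What law governs the skipped dimensions, and the deficit $k-\dim F-\dim F^\triangle$?
3. Do the triangular numbers depend on the presence of matrices?

Without assumptions there is no law. Any list of face dimensions occurs [15], even for a spectrahedron [16]. Ma and Sun [10] show that the lists of a body and its polar can be chosen freely, and find a dimension obstruction when both are facially exposed. At the other extreme, Labardini-Fragoso, Neumann-Coto and Takane [9] assume that the faces form a projective geometry, and recover the dimensions of the Hermitian matrix cones.

We answer the three questions for semialgebraic cones under one geometric assumption, facial continuity (Definition 2.1). It holds for polyhedral, second-order and semidefinite cones, for the spectral and nuclear norm cones, and for their products. We show that all maximal chains of faces of such a cone have the same length $n$, and we construct a Weyl group $W$ with positive integer weights on its reflections. Write $\|W\|$ for the total weight of the reflections. Then each face $F$ of rank $r$ determines subgroups $W_F$ and $W^F$ with

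$$k=n+\|W\|,\qquad \dim F=r+\|W_F\|,\qquad \dim F^\triangle=n-r+\|W^F\|.$$

The group is trivial exactly when $K$ is polyhedral. For $\mathcal S^n_+$ it is the symmetric group, and $t(r)=r+\binom r2$ is the rank plus a count of transpositions. In general $W$ is built from the faces, and $K$ need not have any linear symmetries other than scalings.

The closest precedents are in differential geometry and topology. Weyl groups govern the topology of isoparametric submanifolds [12, 7], and there are related results for Dupin hypersurfaces [17, 6] and topological polygons [8]. We borrow the cycles of Bott and Samelson [4], the operators of Bernstein, Gelfand and Gelfand [2], and Davis's decomposition by descent sets [5]. We quote Münzner's theorem for cones of rank three. The new work is to obtain the required structure from convexity, and to prove finiteness in every rank without a metric, a group action or a building.

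Section 2 collects preliminaries. Section 3 treats ranks, flags of faces, and pivots between flags. Section 4 constructs the Weyl group, and Section 5 returns to basic solutions.

## 2 Preliminaries

**Cones.** All cones are closed, convex and pointed. We take polars inside the linear hull:

$$C^*=\{z\in\operatorname{lin}C: zx\ge0\text{ for all }x\in C\}.$$

The conjugate of a face $F$ is $F^\triangle=C^*\cap F^\perp$. When $C$ and $C^*$ are both facially exposed, conjugation is an order-reversing bijection between their faces. The smallest face containing $x$ is $\operatorname{face}(x)$.

We write $C_i\to C$ if the intersections with the unit ball converge in the Hausdorff metric *and* $\dim C_i=\dim C$ for large $i$. In that case $C_i^*\to C^*$, and each relative boundary point of $C$ is a limit of relative boundary points of the $C_i$. If there is Hausdorff convergence with $\dim C_i>\dim C$, then *every* point of $C$ is such a limit. To see this, move in a direction of $\operatorname{lin}C_i$ orthogonal to $\operatorname{lin}C$.

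**Definition 2.1** A set $\mathcal K$ of cones in $\mathbb R^k$ is a *continuous family* if the following hold.

1. Each member and its polar are facially exposed.
2. Whenever $F_i$ is a face of $C_i\in\mathcal K$, a subsequence satisfies $C_i\to C$, $F_i\to F$ and $F_i^\triangle\to F^\triangle$, for some $C\in\mathcal K$ and some face $F$ of $C$.

The cone $K$ is *facially continuous* if $\{K\}$ is a continuous family.

Smooth strictly convex cones are facially continuous, and the property is preserved by products. Condition 2 is automatic if a compact group of automorphisms has finitely many orbits on the faces. This covers the examples of Section 1. By [3], it also covers cones over invariant bodies in a polar representation whose Cartan section is a polytope.

**Chains.** All homology has coefficients in $\mathbb F_2$. We use semialgebraic chains, as in the appendix of [11]. For a compact semialgebraic set $Y$, the group $\operatorname{Ch}_j(Y)$ consists of the semialgebraic subsets of dimension at most $j$, under symmetric difference, modulo those of smaller dimension. Boundaries are computed in a triangulation, and the complex computes $H_*(Y)$. A continuous semialgebraic map pushes $[Z]$ forward to the set of points with a finite odd number of preimages in $Z$.

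If a semialgebraic map $\pi$ is a locally trivial bundle of $\mu$-spheres, then $\pi^![Z]=[\pi^{-1}Z]$ is a chain map of degree $\mu$. Indeed, a local product with $\mathbb R^\mu$ preserves the number of sheets that meet along a piece of codimension one. On a closed connected manifold $Y$, the only nonzero cycle of top dimension is $[Y]$.

**Coxeter groups.** See [5] for background. Let $(W,S)$ be a Coxeter system in which $ss'$ has order $g(s,s')$. We call $W$ a *Weyl group* if it is finite and $g(s,s')\in\{2,3,4,6\}$ for $s\ne s'$.

Give the generators positive integer weights $\mu_s$, equal when $g(s,s')$ is odd. Let $\mu(w)$ be the total weight of a reduced word for $w$. Let $\operatorname{Des}(w)$ be the set of generators with which such a word can begin. If $\operatorname{Des}(w)=S$, then $W$ is finite and $w$ is its longest element $w_0$. For finite $W$ put

$$\|W\|=\mu(w_0),\qquad W(\xi)=\sum_w\xi^{\mu(w)}.$$

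If each reflection has the weight of a conjugate generator, then $\|W\|$ is the total weight of the reflections.

The *nil-Coxeter algebra* $\mathcal N$ over $\mathbb F_2$ has generators $D_s$ of degree $\mu_s$. Its relations are $D_s^2=0$ and the braid relations $D_sD_{s'}\cdots=D_{s'}D_s\cdots$, with $g(s,s')$ factors on each side. It has a basis $D_w$, $w\in W$. For $T\subseteq S$, it is a free left module over the subalgebra generated by $T$, with basis $\{D_w:\operatorname{Des}(w)\cap T=\emptyset\}$.

**Theorem 2.2** (Münzner [12]; see [6, 8] for the topological setting) *Let a closed connected manifold $M$ fiber over two closed manifolds, with spheres of dimensions $a,b\ge1$ as fibers. If the double mapping cylinder of the two projections is a sphere, then*

$$\frac{2\dim M}{a+b}\in\{1,2,3,4,6\}.$$

From now on, $K$ is full-dimensional in $\mathbb R^k$, semialgebraic and facially continuous.

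## 3 Geometry

### 3.1 Intervals and rank

**Lemma 3.1** *The polars of the members of a continuous family form a continuous family. So do their faces.*

**Proof** The first claim follows from the definition. For the second, let $G\ne\{0\}$ be a face of a member $C$, and let $\rho$ be the orthogonal projection onto $\operatorname{lin}G$. Conjugates in this proof are taken in $C^*$. We first show that

$$\rho(C^*)=G^*.\tag{3.1}$$

By Straszewicz's theorem, an extreme ray $\nu$ of $G^*$ is a limit of exposed rays $\nu_i=G^*\cap x_i^\perp$, with $x_i\in G$. The faces $F_i=\operatorname{face}(x_i)$ are proper in $G$, and $\rho(F_i^\triangle)\subseteq\nu_i$. Along a subsequence, $F_i\to F\subsetneq G$ and $F_i^\triangle\to F^\triangle$. Hence $\rho(F^\triangle)\subseteq\nu$. This image is nonzero, because $F^\triangle\ne G^\triangle$. So $\rho(C^*)$ contains every extreme ray of $G^*$, which gives (3.1).

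The preimage in $C^*$ of a face of $G^*$ is a face containing $G^\triangle$. It therefore equals $F^\triangle$ for a face $F\subseteq G$. Thus the faces of $G^*$ are the exposed faces $\rho(F^\triangle)=G^*\cap F^\perp$. Clearly $G$ is facially exposed as well.

Now let $F_i\subseteq G_i\subseteq C_i$. Pass to a subsequence on which these cones and their conjugates converge. Put $E_i=G_i^*\cap F_i^\perp$ and $E=G^*\cap F^\perp$. Every Hausdorff limit of the $E_i$ is contained in $E$. It also contains $E$, since $E_i=\rho_i(F_i^\triangle)$.

It remains to compare dimensions. If $\dim E_i>\dim E$ infinitely often, a point $z\in\operatorname{ri}E$ is a limit of points of proper faces $G_i^*\cap H_i^\perp$, with $F_i\subsetneq H_i\subseteq G_i$. A subsequence has $H_i\to H\supsetneq F$. Then $z$ lies in the proper face $G^*\cap H^\perp$ of $E$, a contradiction. □

Equation (3.1) says that facially continuous cones are *nice* in the sense of [14].

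For faces $F\subseteq G$ of $K$, define the *interval cone*

$$K[F,G]=(G^*\cap F^\perp)^*.$$

Its faces correspond, in order, to the faces $H$ with $F\subseteq H\subseteq G$. By Lemma 3.1 and its proof, the interval cones form a continuous family, and the correspondence is continuous in $(F,H,G)$. Each interval cone is semialgebraic. Note that $K[\{0\},F]=F$ and $K[F,K]=(F^\triangle)^*$.

**Theorem 3.2** *In a member of a continuous family, all maximal chains of faces have the same length. This length is locally constant on the family.*

**Proof** Let $h(C)$ be the greatest length of a chain in $C$. We use induction on the dimension.

Suppose $C_i\to C$. Chains in $C_i$ have limits with the same dimensions, so $h(C)\ge\limsup h(C_i)$. For the reverse inequality, take a maximal proper face $F$ with $h(F)=h(C)-1$. A point of $\operatorname{ri}F$ is a limit of relative boundary points $x_i$ of $C_i$. By maximality, $\operatorname{face}(x_i)\to F$. Induction gives $h(C_i)\ge h(F)+1$ for large $i$.

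The claim about maximal chains is clear if $\dim C\le2$. Otherwise, by induction, all maximal chains through a nonzero proper face $F$ have length $h(F)+h(F^\triangle)$. This number is locally constant in $F$, and it agrees for faces with a common nonzero subface. Its values therefore divide the boundary of a compact base of $C$ into finitely many disjoint closed sets. That boundary is connected, so there is only one value. □

We call this length the *rank*, and put $n=\operatorname{rank}K$. Thus $\operatorname{rank}F+\operatorname{rank}F^\triangle=n$.

**Remark 3.3** Condition 2 of Definition 2.1 is needed. The body $\max(x_1^2,x_2^2)+x_3^2\le1$ is a spectrahedron, and is linearly equivalent to its polar. So both are facially exposed. Its two poles are maximal faces, while its other extreme points lie on edges.

### 3.2 Flags

Fix a compact base of $K$. Its relative boundary $X$ is a sphere of dimension $k-2$. For a nonzero face $F$, let $e(F)$ be the center of the maximum-volume ellipsoid in the base of $F$. The map $e$ is continuous and injective, and it identifies the space of nonzero faces with a compact semialgebraic set.

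For $I\subseteq\{1,\dots,n-1\}$, let $\mathrm{Fl}_I$ be the space of chains $(F_i)_{i\in I}$ with $\operatorname{rank}F_i=i$. When $I$ contains all these ranks, we write $\mathrm{Fl}$ and call the chains *flags*. We put $F_0=\{0\}$ and $F_n=K$.

Every point of $X$ has a unique expression

$$\sum_{i\in I}\lambda_i\,e(F_i),\qquad (F_i)\in\mathrm{Fl}_I,\quad\lambda_i>0,\quad\sum\lambda_i=1.\tag{3.2}$$

It is found by projecting repeatedly from the center of the current face to the boundary of that face.

**Theorem 3.4** *The space $\mathrm{Fl}$ is a closed manifold of dimension $k-n$. Each map $\mathrm{Fl}\to\mathrm{Fl}_I$ is a locally trivial bundle. Its fiber over a chain is the product of the flag spaces of the successive interval cones.*

**Proof** We first show that, in a continuous family, the extreme points of the bases form a locally trivial family of closed manifolds.

Fix a member $C$ of rank at least two. Identify the linear hulls of nearby members with $\operatorname{lin}C$ by orthogonal projection. Cut them all by the hyperplane $ux=1$, where $u\in\operatorname{ri}C^*$. Let $p$ be an extreme point of the base $B$ of $C$, let $p^\triangle$ be the conjugate of its ray, and put

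$$T=\{v\in\operatorname{lin}C: uv=0,\ v\perp p^\triangle\}.$$

Then $\operatorname{lin}C=\operatorname{lin}p^\triangle\oplus T\oplus\mathbb Ru$. Let $\theta$ be the orthogonal projection onto $T$, and let $C_i\to C$, with bases $B_i$.

Suppose that distinct extreme points $p_i,p_i'$ of $B_i$ tend to $p$. Both conjugates tend to $p^\triangle$. So a limiting direction $v$ of $p_i'-p_i$ satisfies both $zv\ge0$ and $zv\le0$ for all $z\in p^\triangle$. Thus all limiting secants lie in $T$. In particular, $\theta$ is injective on the extreme points near $p$ of each nearby base.

Next, $\theta p$ is interior to $\theta B$. Otherwise some nonzero $y\in T$ has $y-(yp)u\in p^\triangle$, and taking the inner product with $y$ gives $y=0$.

Given $\tau_i\to\theta p$ and $z\in\operatorname{ri}p^\triangle$, let $x_i$ minimize $zx$ over $\{x\in B_i:\theta x=\tau_i\}$. Since $\theta p$ is interior, these sets contain points tending to $p$. Since $z$ exposes $p$, we get $x_i\to p$. Lagrange multipliers give

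$$z_i\in(z+T+\mathbb Ru)\cap\operatorname{face}(x_i)^\triangle.$$

A limiting direction of the $z_i$ lies in $p^\triangle$, so by the direct sum it is the direction of $z$. Every limit of $\operatorname{face}(x_i)$ is therefore the ray of $p$. Dimensions are preserved, so $x_i$ is extreme for large $i$.

Near $p$, the extreme points of each nearby base thus form a graph over a fixed neighborhood of $\theta p$. The statement about secants, applied at every point, shows that these graphs are $C^1$, with tangent spaces continuous in both the point and the cone. Also, limits of extreme points are extreme. So the extreme sets are compact manifolds varying continuously in the $C^1$ topology, and a tubular neighborhood trivializes the family. The dimension at $p$ is $\dim C-1-\dim p^\triangle$.

Now insert the ranks missing from $I$ in increasing order. Each insertion chooses an extreme ray of an interval cone, so it defines a bundle. The bases are locally contractible, so the composite is a bundle. Finally, by induction, the dimension of $\mathrm{Fl}$ at a flag is

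$$(k-1-\dim F_1^\triangle)+(\dim F_1^\triangle-(n-1))=k-n.\qquad\square$$

### 3.3 Pivots

Fix all faces of a flag except $F_i$. The choices for $F_i$ are the extreme rays of a cone of rank two, so they form a sphere. Call position $i$ *round* if this sphere has positive dimension.

If position $i$ is not round, there is exactly one other choice, as in a polyhedral cone. Let the *pivot* $\gamma_i$ make this exchange, and let it fix the flags at which position $i$ is round. By Theorem 3.4, $\gamma_i$ is a semialgebraic homeomorphism of $\mathrm{Fl}$. Let $\Gamma$ be the group generated by all pivots, and $\Gamma_I$ the subgroup generated by those with $i\notin I$.

**Lemma 3.5** *The group $\Gamma$ permutes the components of $\mathrm{Fl}$ transitively. An element that maps a component to itself fixes it pointwise.*

**Proof** This is clear for $n\le2$, so let $n\ge3$. By induction, both claims hold for $\Gamma_I$ acting on a fiber of $\mathrm{Fl}\to\mathrm{Fl}_I$, whenever $I\ne\emptyset$.

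The union of an orbit of components is therefore a union of whole fibers, for each such $I$. Through (3.2), it and its complement define disjoint closed subsets covering $X$. As $X$ is connected, there is one orbit.

The second claim is trivial if $k=n$. Otherwise $k\ge4$, and $X$ is simply connected. Fix a flag $\varphi_0$. Let $\Lambda(\varphi)$ be the set of points of the orbit $\Gamma\varphi_0$ that lie in the component of $\varphi$. These sets form a local system on $\mathrm{Fl}$.

Suppose that $\varphi$ and $\psi$ lie in one fiber over $\mathrm{Fl}_I$. Choose $\gamma\in\Gamma_I$ so that $\gamma\varphi$ and $\psi$ lie in the same component of that fiber. Then $\gamma$ gives a bijection $\Lambda(\varphi)\to\Lambda(\psi)$.

This bijection does not depend on $\gamma$. Indeed, suppose an element of $\Gamma_I$ keeps $\varphi$ in its component of the fiber. By local triviality, it does the same for every flag in the component of $\mathrm{Fl}$ containing $\varphi$. By induction it fixes all these flags.

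The local system thus descends compatibly to all the $\mathrm{Fl}_I$, and so defines a local system on $X$. That system is trivial. Hence it has a section $\lambda$ with $\lambda(\varphi_0)=\varphi_0$. As a function on $\mathrm{Fl}$, this section is constant on components and commutes with each pivot. If $\gamma\varphi_0$ lies in the component of $\varphi_0$, then

$$\gamma\varphi_0=\lambda(\gamma\varphi_0)=\lambda(\varphi_0)=\varphi_0.\qquad\square$$

We may therefore identify all components of $\mathrm{Fl}$ with a single closed connected manifold $M$. Each round position of each component partitions $M$ into spheres. Let $S$ be the finite set of distinct partitions obtained in this way. For $s\in S$, let $\pi_s$ be the corresponding bundle projection, and $\mu_s\ge1$ the dimension of its spheres.

Let $Q$ be the finite cell complex with one simplex $\sigma$ of dimension $|I|-1$ for each component $M_\sigma$ of each $\mathrm{Fl}_I$, $I\ne\emptyset$. Its face maps forget members of a chain. For $n\ge3$ we have the following.

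- $Q$ is connected. A simplex of codimension one lies in one top simplex if its missing position is round, and in two otherwise.
- There is a canonical bundle $\pi_\sigma:M\to M_\sigma$, because any two components of $\mathrm{Fl}$ above $M_\sigma$ are related by $\Gamma_I$.
- A fiber of $\pi_\sigma$ is a single component of a fiber of $\mathrm{Fl}\to\mathrm{Fl}_I$, by Lemma 3.5. So it is the product of the manifolds $M$ of the interval cones.

Let $S(\sigma)\subseteq S$ consist of the partitions given by the round simplices of codimension one that contain $\sigma$. The map $\pi_\sigma$ is constant on their spheres. For $T\subseteq S$, the simplices with $S(\sigma)\cap T\ne\emptyset$ form a subcomplex $Q^T$.

## 4 The Weyl Group

### 4.1 The main theorem

**Theorem 4.1** *Let $K\subseteq\mathbb R^k$ be a full-dimensional, semialgebraic, facially continuous cone of rank $n$. Then $S$ is the set of Coxeter generators of a Weyl group $W$ with weights $\mu_s$, and the following hold.*

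1. *$|S|\le n-1$ and $k=n+\|W\|$.*
2. *Each face $F$ of rank $r$ determines two disjoint, mutually commuting subsets of $S$. They generate the Weyl groups $W_F$ of $F$ and $W^F$ of $F^\triangle$, and*
$$\dim F=r+\|W_F\|,\qquad\dim F^\triangle=n-r+\|W^F\|.$$
3. *The space of faces has finitely many components. The component of $F$ has mod 2 Poincaré polynomial*
$$\frac{W(\xi)}{W_F(\xi)\,W^F(\xi)}.$$

Thus the deficit $k-\dim F-\dim F^\triangle$ is the total weight of the reflections outside $W_F\times W^F$. Also, $W$ is trivial exactly when $\mathrm{Fl}$ is finite, that is, when $K$ is polyhedral. Reversing flags shows that $K$ and $K^*$ have the same $M$ and $S$.

The group will be read off from the chain maps

$$D_s=\pi_s^!\,\pi_{s*}:\operatorname{Ch}_j(M)\to\operatorname{Ch}_{j+\mu_s}(M).$$

For dimension reasons, $D_s^2=0$, and $\pi_{\sigma*}D_s=0$ when $s\in S(\sigma)$.

**Lemma 4.2** *If two products of the $D_s$ have the same degree and agree on every point of $M$, they agree on every chain.*

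**Proof** Consider $D_{s_l}\cdots D_{s_1}$, of degree $d$, and a compact semialgebraic set $Z$ of dimension $j$. Let $Y$ be the set of sequences $(x_0,\dots,x_l)$ such that $x_0\in Z$ and each pair $x_{i-1},x_i$ lies on one sphere of $s_i$. Counting preimages, one factor at a time, shows that the product sends $[Z]$ to the pushforward of $[Y]$ by $x_l$.

Push $[Y]$ first to $Z\times M$ by $(x_0,x_l)$. For the two products, the resulting sets differ over each $x_0$ by a set of dimension less than $d$. So they differ by a set of dimension less than $j+d$, and they define the same chain. □

**Proposition 4.3** *There is a Weyl group $(W,S)$ with weights $\mu_s$ and $|S|\le n-1$, such that the operators $D_s$ satisfy its nil-Coxeter relations. For any $x\in M$:*

1. *The classes $D_w[x]$, $w\in W$, form a basis of $H_*(M)$.*
2. *The classes $\pi_{\sigma*}D_w[x]$ with $\operatorname{Des}(w)\cap S(\sigma)=\emptyset$ form a basis of $H_*(M_\sigma)$.*

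### 4.2 Proofs

**Proof of Proposition 4.3** If $n\le2$, then either $M$ is a point and $S=\emptyset$, or $M$ is a sphere and $|S|=1$. Let $n\ge3$, and assume the proposition for smaller ranks.

**Step 1: relations.** A fiber $N$ of $\pi_\sigma$ is a product of manifolds belonging to cones of smaller rank. Operators from different factors commute on points. By induction and the Künneth formula, part 1 holds for $N$ with the product of the Weyl groups. The generators of this product are the restrictions of the partitions in $S(\sigma)$.

The homology of $N$ determines this group. Two partitions agree on $N$ exactly when $D_s[x]=D_{s'}[x]$ in $H_*(N)$. If they differ, $g(s,s')$ is the least length at which the two alternating products applied to $[x]$ are homologous.

Such equalities can be tested in the preimage of a closed simplex of a triangulation of $M_\sigma$, which is homotopy equivalent to each fiber it contains. As $M_\sigma$ is connected, they do not depend on the fiber. So $S(\sigma)$ restricts bijectively to the generators of each fiber, and the orders $g(s,s')$ are the same in all fibers.

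By Lemma 4.2, the braid relation of length $g(s,s')$ holds on $\operatorname{Ch}_*(M)$. No shorter one holds, since it would fail in $H_*(N)$. Hence $g(s,s')$ is also independent of $\sigma$.

If $s$ and $s'$ lie in no common $S(\sigma)$, put $g(s,s')=\infty$ for now. We obtain a Coxeter group $W$, possibly infinite, whose algebra $\mathcal N$ acts on $\operatorname{Ch}_*(M)$.

Fix $x\in M$ and give $\mathcal N$ the zero differential. Define chain maps

$$\Phi:\mathcal N\to\operatorname{Ch}_*(M),\qquad \Phi_\sigma:\mathcal N_\sigma\to\operatorname{Ch}_*(M_\sigma)$$

by $D_w\mapsto D_w[x]$ and $D_w\mapsto\pi_{\sigma*}D_w[x]$. Here $\mathcal N_\sigma=\mathcal N/\sum_{s\in S(\sigma)}D_s\mathcal N$. Let $R$ and $R_\sigma$ be their algebraic mapping cones. Let $q$ be the least degree with $H_q(R)\ne0$, or $\infty$ if there is none. Since $M$ is connected, $q\ge1$.

**Step 2: the map $H_j(R)\to H_j(R_\sigma)$ is an isomorphism for $j\le q$.** Let $\mathcal A\subseteq\mathcal N$ be generated by $S(\sigma)$, and let $\mathcal A_+$ be its part of positive degree. For a nonnegatively graded complex $E$ of $\mathcal A$-modules, form the bar complex

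$$\mathcal B(E)=\bigoplus_{p\ge0}\mathcal A_+^{\otimes p}\otimes E,$$

with the $p$-th summand shifted up by $p$. This construction preserves short exact sequences and quasi-isomorphisms. For a free module $E$, the natural map $\mathcal B(E)\to E/\mathcal A_+E$ is a quasi-isomorphism. This applies to $\mathcal B(\mathcal N)\to\mathcal N_\sigma$.

For a subcomplex $Y$ of a triangulation of $M_\sigma$, there is a chain map

$$\mathcal B\big(\operatorname{Ch}_*(\pi_\sigma^{-1}Y)\big)\to\operatorname{Ch}_*(Y),\tag{4.1}$$

equal to $\pi_{\sigma*}$ for $p=0$ and to zero for $p>0$. If $Y$ is a simplex, Step 1 shows that acting on a point gives a quasi-isomorphism $\mathcal A\to\operatorname{Ch}_*(\pi_\sigma^{-1}Y)$. So (4.1) is a quasi-isomorphism for simplices. By Mayer–Vietoris, it is one for $Y=M_\sigma$.

It follows that $\mathcal B(R)\to R_\sigma$ is a quasi-isomorphism. The $p$-th summand of $\mathcal B(R)$ has no homology below degree $q+2p$. Hence $\mathcal B(R)/R$ has none below degree $q+2$, which proves the claim.

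**Step 3: $q\ge k-2$.** By (3.2), $X$ is assembled from the products $M_\sigma\times\sigma$. Send a chain $[Z]$ of $M_\sigma$ to the image of $[Z\times\sigma]$. Filtering by $\dim\sigma$ shows that this gives a quasi-isomorphism

$$\bigoplus_\sigma\operatorname{Ch}_*(M_\sigma)[\dim\sigma]\to\operatorname{Ch}_*(X).$$

Here $[d]$ denotes a shift up by $d$, and the differential on the left includes the pushforwards to the facets of $\sigma$.

The maps $\Phi_\sigma$ combine into a map to the left side from

$$\mathcal M=\bigoplus_\sigma\mathcal N_\sigma[\dim\sigma].$$

The element $D_w$ survives in $\mathcal N_\sigma$ exactly when $\sigma$ is not in $Q^{\operatorname{Des}(w)}$. Collecting terms by $w$ therefore gives

$$H_*(\mathcal M)=\bigoplus_{w\in W}H_*\big(Q,Q^{\operatorname{Des}(w)}\big)[\mu(w)].\tag{4.2}$$

Let $\widehat R$ be the mapping cone of the combined map, and suppose that $q$ is finite. By Step 2 and the connectedness of $Q$,

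$$H_q(\widehat R)=H_0\big(Q;H_q(R)\big)=H_q(R).$$

This isomorphism is induced by $R\to R_v\to\widehat R$, for any vertex $v$. Under it, the connecting map $H_q(\widehat R)\to H_{q-1}(\mathcal M)$ factors as

$$H_q(R)\to H_{q-1}(\mathcal N)\to H_{q-1}(\mathcal M).$$

If $q=1$, the first arrow is zero, since $\Phi$ is injective on $H_0$. If $q>1$, the second arrow is zero. It sends $D_w$ to the class of $v$ in $H_0(Q,Q^{\operatorname{Des}(w)})$, and this group vanishes for $w\ne1$.

So $H_q(X)$ maps onto the nonzero group $H_q(\widehat R)$. Since $X$ is a sphere and $q\ge1$, we get $q=k-2$. With Step 2, we have shown:

> $(*)$ In homology, $\Phi$ and all the $\Phi_\sigma$ are bijective in degrees at most $k-4$, and surjective in degree $k-3$.

**Step 4: the case $n\ge4$.** Here $\dim M=k-n\le k-4$. By $(*)$, $[M]=D_w[x]$ for some $w$.

Given $s\in S$, choose a simplex $\sigma$ of codimension one with $S(\sigma)=\{s\}$. Then $\pi_{\sigma*}[M]=0$. By $(*)$, $D_w$ vanishes in $\mathcal N_\sigma$, so $s\in\operatorname{Des}(w)$.

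Thus $\operatorname{Des}(w)=S$, the group $W$ is finite, and $w=w_0$. No order is infinite, so all orders come from smaller ranks and lie in $\{2,3,4,6\}$. Both $\mathcal N$ and $H_*(M)$ vanish above degree $\dim M$, so $(*)$ gives part 1. Step 2 then gives part 2.

**Step 5: the case $n=3$.** Now $Q$ is a cycle or a path, so $|S|\le2$. By $(*)$, $\Phi$ is surjective in homology. If $S=\emptyset$, then $M$ is a point. If $S=\{s\}$, then $[M]=D_s[x]$. Part 1 follows in both cases.

Let $S=\{s,s'\}$. Then $Q$ is a path, and $X$ is the double mapping cylinder of $\pi_s$ and $\pi_{s'}$. The two bases are components of the spaces of extreme rays of $K$ or $K^*$, so they are closed manifolds.

Apply $(*)$ to their fundamental classes, and pull back to $M$. We obtain alternating words $w$ and $w'$, beginning with $s$ and $s'$ respectively, such that

$$D_w[x]=D_{w'}[x]=[M].$$

A longer alternating word has greater weight, so the two words have the same length $g$. Since $s\ne s'$, we have $g\ge2$. If $g$ is odd, then $\mu_s=\mu_{s'}$. In either case $2\dim M=g(\mu_s+\mu_{s'})$, and Theorem 2.2 gives $g\in\{2,3,4,6\}$.

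The displayed equality concerns cycles of top dimension, so it holds as an equality of chains, for every $x$. By Lemma 4.2, the braid relation of length $g$ holds. Replace the order $\infty$ by $g$. The words of length less than $g$ are exactly those of weight less than $\dim M$, so $(*)$ gives part 1 for the finite dihedral group.

In all three cases, Step 2 applied to the finite group gives part 2.

**Step 6: the number of generators.** We may assume that $n\ge4$ and $|S|\ge2$. By part 2, the sum (4.2) equals $H_*(X)$, so it has dimension two. The term $w=1$ contributes $H_0(Q)$. The term $w=w_0$ contributes the sum of the top simplices in $H_{n-2}(Q,Q^S)$. Everything else vanishes.

Every subset of $S$ is a descent set. So $Q$ has Euler characteristic 1, and so does $Q^T$ for each nonempty proper $T\subset S$. By inclusion–exclusion, $\bigcap_{s\in T}Q^{\{s\}}$ also has Euler characteristic 1. It therefore contains a vertex $v$, and $T\subseteq S(v)$.

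If $v$ represents faces of rank $r$, induction gives

$$|T|\le|S(v)|\le(r-1)+(n-r-1)=n-2.$$

Taking $|T|=|S|-1$ finishes the proof. □

**Proof of Theorem 4.1** The basis element of highest degree is $D_{w_0}[x]=[M]$. Hence $\|W\|=\dim M=k-n$, which proves part 1.

A nonzero proper face $F$ determines a vertex $v$ of $Q$. By Step 1, $S(v)$ generates the product of the groups of $K[\{0\},F]=F$ and $K[F,K]=(F^\triangle)^*$. Part 1, applied to these two cones, gives part 2. The component of $F$ is $M_v$, so Proposition 4.3(2) gives part 3. For the two trivial faces, one of the subgroups is $W$ and the other is trivial. □

## 5 Basic Solutions

Define the rank of $x\in K$ to be the rank of $\operatorname{face}(x)$. A point of rank $r$ is a sum of at most $r$ points on extreme rays. To see this, subtract a multiple of an extreme ray of the current face until its boundary is reached, and repeat.

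Combining (1.1) with Theorem 4.1 gives the following.

**Corollary 5.1** *Let $K$ be as in Theorem 4.1. Let $x$ be feasible for (P), with rank $r$ and face $F$.*

1. *If $x$ is basic, then $r+\|W_F\|\le m$.*
2. *If $x$ is nondegenerate, then $m\le r+\|W\|-\|W^F\|$.* □

The first dimension that the semidefinite cone skips is two. Skipping it in both the cone and its polar already forces the triangular numbers.

**Theorem 5.2** *Let $K$ be as in Theorem 4.1, with $n\ge2$. Suppose that neither $K$ nor $K^*$ has a face of dimension two.*

1. *Every position of every flag is round. If $s_i$ is the generator of position $i$, the Coxeter diagram is the path $s_1,\dots,s_{n-1}$. So $W$ is of type $A_{n-1}$, $B_{n-1}$, $F_4$ or $G_2$.*
2. *If $F$ has rank $r$, then $W_F=\langle s_i:i<r\rangle$ and $W^F=\langle s_i:i>r\rangle$. In particular, $\dim F\ge t(r)$ and $\dim F^\triangle\ge t(n-r)$.*
3. *A basic solution of rank $r$ satisfies $t(r)\le m$. A nondegenerate solution of rank $r$ satisfies $t(n-r)\le k-m$.*

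**Proof** Fix a flag $\varphi$, and take $M$ to be its component. Let $S[i,j]\subseteq S$ be the set of generators belonging to $K[F_i,F_j]$. Their spheres through $\varphi$ vary only the faces strictly between $F_i$ and $F_j$.

We first show that $|S|=n-1$ whenever $K$ has no two-dimensional face. This is clear for $n\le2$. For larger $n$, induction gives $|S[0,n-1]|=n-2$. Suppose that $S=S[0,n-1]$. Since $D_{w_0}[\varphi]=[M]$, all flags of $M$ then have the same face $F_{n-1}$. Position 1 is always round, so pivots never change $F_1$. By Lemma 3.5, every extreme ray of $K$ occurs in a flag of $M$. This gives $K\subseteq F_{n-1}$, a contradiction.

Apply this to $F_{j+1}$ and to $F_{j-1}^\triangle$. We get

$$|S[0,j+1]|=j,\qquad|S[j-1,n]|=n-j.$$

Since $|S|\le n-1$, the two sets share a generator. Its sphere through $\varphi$ varies only $F_j$, so position $j$ is round. As $\varphi$ was arbitrary, all pivots are trivial. Thus $\mathrm{Fl}=M$ and $S=\{s_1,\dots,s_{n-1}\}$.

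Generators of nonadjacent positions commute. Suppose that two adjacent ones commuted, and consider their interval cone of rank three. From any flag of that cone, we could reach any other by changing the face of rank two and then the ray. So every face of rank two would contain every extreme ray, which is impossible. The diagram is therefore a path, and the classification of Weyl groups gives part 1.

A Weyl group whose diagram is a path on $r-1$ nodes has at least $\binom r2$ reflections, since each subpath supports a root. Parts 2 and 3 now follow from Theorem 4.1 and (1.1). □

Weights agree across an edge of order 3, so there are at most two of them, say $a$ and $b$. Under the assumptions of Theorem 5.2, the dimension of $K$ is as follows.

| Type | Rank | Dimension $k$ |
|---|---|---|
| $A_{n-1}$ | $n$ | $n+a\binom n2$ |
| $B_{n-1}$ | $n$ | $n+a(n-1)(n-2)+b(n-1)$ |
| $F_4$ | $5$ | $5+12(a+b)$ |
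| $G_2$ | $3$ | $3+3(a+b)$ |

The first row includes the Hermitian semidefinite cones. The second includes the spectral and nuclear norm cones of nonsquare matrices. We do not claim that all weights occur.

**Remark 5.3** The restrictions are arithmetic. Cones of rank three satisfying Theorem 5.2 exist in dimensions 6, 7 and 9: take $\mathcal S^3_+$, the spectral norm cone of real $2\times3$ matrices, and the complex $3\times3$ semidefinite cone. In dimension 8 the table allows only rank two. Every cone in $\mathbb R^8$ that satisfies the assumptions is therefore smooth and strictly convex.

The assumption on $K^*$ is needed. The cone over a product of $l\ge2$ discs has no two-dimensional face, but it has rank $l+1$ and dimension $2l+1<t(l+1)$.

**Corollary 5.4** *Let $K$ be as in Theorem 4.1, linearly isomorphic to $K^*$, and without two-dimensional faces. If $n=4$ or $n\ge6$, there is a face-preserving homeomorphism from a base of $K$ onto a base of the real, complex or quaternionic semidefinite cone of order $n$.*

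**Proof** The isomorphism reverses the path in Theorem 5.2. For these values of $n$, this forces type $A_{n-1}$.

By Proposition 4.3(2), the fundamental class of the manifold of extreme rays is the pushforward of $D_{s_1}D_{s_2}\cdots D_{s_{n-1}}[\varphi]$, for any flag $\varphi$. Only the last operator applied moves $F_1$. So any two extreme rays lie in a common face of rank two.

The same holds in every interval cone of rank at least two, and in its polar. The face lattice is therefore both upper and lower semimodular, and hence modular. It is irreducible, because each face of rank two has infinitely many extreme rays. Theorem 1 of [9] gives the stated homeomorphism for every convex body whose face lattice is a projective space of dimension greater than two. □

## 6 Conclusion

For semialgebraic facially continuous cones we have established

- a rank, with conjugate faces having complementary ranks;
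- a weighted Weyl group, which accounts for the skipped dimensions and for the deficit of every conjugate pair;
- the triangular-number bounds on basic and nondegenerate solutions, when neither the cone nor its polar has a two-dimensional face.

These results concern the geometry of cone-LP's. They do not address the convergence of the method of [13].

Two questions remain open. The first is whether semialgebraicity can be dropped; we used it to make the braid relations hold exactly on chains. The second is whether $Q$ is always the quotient by $W$ of the barycentrically subdivided boundary of a convex polytope.

## References

1. A. I. Barvinok: Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom.* 13, 1995
2. I. N. Bernstein, I. M. Gelfand and S. I. Gelfand: Schubert cells and cohomology of the spaces G/P, *Russian Math. Surveys* 28, 1973
3. L. Biliotti, A. Ghigi and P. Heinzner: Invariant convex sets in polar representations, *Israel J. Math.* 213, 2016
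4. R. Bott and H. Samelson: Applications of the theory of Morse to symmetric spaces, *Amer. J. Math.* 80, 1958
5. M. W. Davis: *The Geometry and Topology of Coxeter Groups*, Princeton University Press, 2008
6. K. Grove and S. Halperin: Dupin hypersurfaces, group actions and the double mapping cylinder, *J. Differential Geom.* 26, 1987
7. W.-Y. Hsiang, R. S. Palais and C.-L. Terng: The topology of isoparametric submanifolds, *J. Differential Geom.* 27, 1988
8. N. Knarr: The nonexistence of certain topological polygons, *Forum Math.* 2, 1990
9. D. Labardini-Fragoso, M. Neumann-Coto and M. Takane: Cones and convex bodies with modular face lattices, arXiv:0903.0643
10. J. Ma and D. Sun: Solution set dimensions in convex optimization and primal-polar facial signatures, arXiv:2610.16901
11. C. McCrory and A. Parusiński: The weight filtration for real algebraic varieties, in *Topology of Stratified Spaces*, MSRI Publications 58, 2011
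12. H. F. Münzner: Isoparametrische Hyperflächen in Sphären II, *Math. Ann.* 256, 1981
13. G. Pataki: Cone-LP's and semidefinite programs: geometry and a simplex-type method, *IPCO*, LNCS 1084, 1996
14. G. Pataki: On the connection of facially exposed and nice cones, arXiv:1202.4043
15. V. Roshchina, T. Sang and D. Yost: Compact convex sets with prescribed facial dimensions, arXiv:1610.02737
16. V. Roshchina and L. Tunçel: Everything is possible: constructing spectrahedra with prescribed facial dimensions, arXiv:2312.04419
17. G. Thorbergsson: Dupin hypersurfaces, *Bull. London Math. Soc.* 15, 1983
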